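# The Exact Exponent of Score Estimation in Reverse Diffusion Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse diffusion Monte Carlo (rdMC) computes the score of the diffused target from the unnormalized target density. We determine how many density queries this takes at each time $t$, for arbitrary mixtures of unit Gaussians in $\mathbb R^d$ whose means have norm at most $R$. The optimal cost of an $L^2$-accurate score is $e^{\Phi}$, up to lower-order terms in the exponent, for an explicit function $\Phi(d,R,t)$. This function tends to $(1-e^{-2t})^2R^2/8$ when $R^2\ll d$, and to $d\,(t-\frac12\ln(1+2t))$ when $R^2\gg d$. It is quadratic in $t$ near zero, whereas the exponents given by importance sampling and by log-Sobolev bounds are linear. A new inner loop attains it by pooling the denoising posterior with posteriors for deliberately wrong noise levels. The matching lower bound covers every adaptive algorithm with finite-precision access to values and gradients.

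## 1 Introduction

Let $p_t$ be the law at time $t$ of the Ornstein–Uhlenbeck (OU) process started from $p_*\propto e^{-f_*}$. Huang et al. (2024a) sample $p_*$ by reversing this process. They obtain the score $\nabla\ln p_t(x)$ from the mean of $q_t(\cdot|x)$, the posterior of the starting point given the position $x$ at time $t$.

They propose two estimators of this mean. Importance sampling has a cost that can be exponential in the dimension. An inner Langevin chain has a cost governed by the log-Sobolev constant of $q_t(\cdot|x)$, which they bound uniformly in $x$. The outer loop, however, needs accuracy only on average over $x\sim p_t$, and such an $x$ carries information about the mode that produced it. Their analysis does not use this information. This leads us to ask:

<p align="center"><i>What is the least number of density queries that yields an L²-accurate score at time t?</i></p>

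We answer this for Gaussian mixtures, the motivating example of rdMC, with no restriction on the number or the weights of the components.

**Contributions.** We find the optimal exponent for all dimensions, radii and times (Theorems 1 and 2). For small $t$ it has order $t^2\min(d,R^2)$. Scores therefore have polynomial cost up to $t\approx\min(d,R^2)^{-1/2}$, and not beyond. We also show that accuracy at every $x$ forces an exponent of order at least $\min(d,tR^2)$, so no analysis that is uniform in $x$ can reach the optimum. The upper bound holds for exact and noisy oracles. The lower bounds need oracle noise of some size $\delta>0$, and lose only a factor $\delta$.

## 2 Preliminaries

We first discuss related work and then fix notation.

**Diffusion-based Monte Carlo.** Later score estimators use rejection sampling (He et al., 2024) or self-normalized weights (Vacher et al., 2025), with costs exponential in $d$. When all scores are $L$-Lipschitz, Huang et al. (2024b) obtain a quasi-polynomial sampler, which He et al. (2025) improve to a polynomial of degree $O(L)$. For our targets $L$ can be of order $R^2$.

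After rescaling, $q_t(\cdot|x)$ is a tilt of a Gaussian by a $\sqrt{1-e^{-2t}}R$-Lipschitz function. Brigati and Pedrotti (2024) bound the isoperimetric constants of such tilts, and arXiv:2612.35381 determines the dimension-free cost of sampling them. These results see $t$ only through the Lipschitz constant. The corner $t=\infty$, $R^2\ll d$ of our problem is of this kind. Our subject is the dependence on $t$ and $d$ for typical $x$.

**Lower bounds.** Ge et al. (2018) and He and Zhang (2025) prove lower bounds for sampling by hiding a mode. Montanari and Vu (2025) exhibit intractable diffusion drifts under a hardness conjecture. Xun and Price (2026) use random codebooks to bound the number of calls *to* a score oracle, while we bound the cost of *implementing* one call. To our knowledge, no matching exponent was known for this task.

**Borrowed tools.** Our sampler combines umbrella sampling (Torrie and Valleau, 1977), a defensive component (Hesterberg, 1995), preconditioned Crank–Nicolson proposals (Cotter et al., 2013) and pseudo-marginal acceptance (Andrieu and Roberts, 2009). Analysing a chain one mixture component at a time follows Ge et al. (2018). The Gaussians in Lemma 1 are the tilted channel and Augustin center of sphere-packing theory (Shannon, 1959; Nakiboğlu, 2019). Lemma 5 is a version of a comparison used by Polyanskiy et al. (2010).

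**Notation.** Let $\varphi_v$ be the density of $\mathcal N(0,vI_d)$, let $\gamma=\mathcal N(0,I_d)$, and write $\mu(g)=\int g\,d\mu$. The letters $c,C$ denote positive universal constants that may change between lines. The target is $p_*=\nu*\varphi_1$, where $\nu$ is supported in $\{\|\theta\|\le R\}$. Set

$$\tau=e^{-2t},\qquad \lambda=\frac{R^2}{d},\qquad a=1+\tau\lambda,\qquad I=\frac d2\ln a,\qquad D=\frac{R^2}{1+\lambda}.$$

Then $\frac12\min(d,R^2)\le D\le\min(d,R^2)$.

A sample of $p_t$ has the form $x=\sqrt\tau\theta+G$, with $\theta\sim\nu$ and $G\sim\gamma$ independent. Let $\nu_x$ be the law of $\theta$ given $x$, and let $\bar\theta_t(x)$ be its mean. Since $y-\nabla f_*(y)$ is the conditional mean of $\theta$ given the starting point $y$,

$$\nabla\ln p_t(x)=-x+\sqrt\tau\,\bar\theta_t(x),\qquad \bar\theta_t(x)=\mathbb E_{y\sim q_t(\cdot|x)}\big[y-\nabla f_*(y)\big].\tag{1}$$

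We also use the log-likelihood ratio

$$\iota(\theta,x)=\ln\frac{\varphi_1(x-\sqrt\tau\theta)}{\varphi_a(x)}=I-\frac{\tau}{2a}(R^2-\|\theta\|^2)+\Xi,\qquad \Xi=\frac{\sqrt\tau}{a}\langle\theta,G\rangle-\frac{a-1}{2a}(\|G\|^2-d).\tag{2}$$

Both $\tau R^2/a^2$ and $d(a-1)^2/a^2$ are at most $\tau R^2/a\le D$. In particular, $\operatorname{Var}\Xi\le2D$.

## 3 The Ladder Approach

### 3.1 A tempered component is a noisier observation of its mean

For $m\in[0,1]$ put

$$u=1+\lambda m,\qquad v=1+\lambda m(1-m),\qquad \beta=m/v.$$

Then $u=v+\lambda m^2$ and $1-\beta=(1-m)u/v$, and $\beta$ increases from $0$ to $1$ with $m$. The exponent studied in this paper is

$$\boxed{\ \Phi(d,R,t)=\frac d2\max_{0\le m\le1}\Psi(m),\qquad \Psi(m)=(1-\beta)\ln\frac ua-\Big(\ln v+\frac1v-1\Big).\ }\tag{3}$$

**Lemma 1.** *For $m\in(0,1]$ and all $y,\theta$,*

$$\varphi_1(y-\theta)^\beta\varphi_u(y)^{1-\beta}=e^{-\Gamma_m(\theta)}\varphi_v(y-m\theta),\qquad \Gamma_m(\theta)=\frac d2\Psi(m)+(1-\beta)\Big[I-\frac m{2u}(R^2-\|\theta\|^2)\Big].$$

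The right side describes an observation $m\theta+\sqrt v\,\xi$ of $\theta$, where $\xi\sim\gamma$. If $m^2/v>\tau$, we may regard $x$ as a still noisier version of that observation.

Let $m_0$ solve $m^2/v=\tau$. For $m\in(m_0,1]$ we have $m\beta>\tau$, so both $m$ and $\beta$ exceed $\tau$. For such $m$ and fixed $x$, define

$$b=\frac{\sqrt\tau}{m},\qquad s=\sqrt{1-b^2v},\qquad r_m=ms\sqrt{a/u},\qquad y_m(z)=\frac{bu}{a}x+s\sqrt{\frac ua}\,z,$$

$$\ell_{m,\theta}(z)=\frac{\varphi_1(y_m(z)-\theta)}{\varphi_u(y_m(z))},\qquad F_m(z)=\frac{p_*(y_m(z))}{\varphi_u(y_m(z))}=\int\ell_{m,\theta}(z)\,\nu(d\theta),\qquad Z_m=\gamma(F_m).$$

We call $F_m$ a *rung*. One query evaluates it, up to a factor common to all rungs. Note that $b,s,r_m\le1$.

**Lemma 2.** *Let $m\in(m_0,1]$.*

1. *$\mathbb E_{x\sim p_t}[Z_m/Z_1]=1$.*
2. *$\ell_{m,\theta}^{\,\beta}\,\gamma=e^{\iota(\theta,x)-\Gamma_m(\theta)}\mu_{m,\theta}$, where*
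$$\mu_{m,\theta}=\mathcal N\Big(r_m\big(\theta-\tfrac{\sqrt\tau\lambda}{a}x\big),\ \big(1-\tfrac{\lambda r_m^2}{a}\big)I_d\Big).$$
*The variance here lies in $[1/(1+\lambda),1]$.*
3. *$\nu_x=e^{\iota}\nu/Z_1$. The measure $\pi=F_1\gamma/Z_1$ equals $\int\mu_{1,\theta}\,\nu_x(d\theta)$, and $y_1$ maps it to $q_t(\cdot|x)$.*

### 3.2 The ladder vs a single posterior: intuition

Only the top rung is the posterior we want. The lower rungs explore a narrower neighbourhood of the rescaled input. As $m$ rises from $m_0$ to $1$, the Gaussians $\mu_{m,\theta}$ form a path from $\gamma$ to the component of $\pi$ belonging to $\theta$.

The algorithm does not know $\theta$. Nevertheless, the inequality $\ell^\beta\le1+\ell$ shows that the pooled measure $(1+\sum_mF_m/Z_1)\gamma$ contains all these paths at once. A typical path has relative weight at least about $e^{-\Phi}$. Lemma 2(1) ensures that the wrong rungs do not swamp the right one. Both facts use $x\sim p_t$.

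### 3.3 Algorithm for sampling $q_t(\cdot|x)$

The function $r_m$ is continuous and vanishes at $m_0$. We can therefore choose $m_1,\dots,m_J$ with $m_J=1$ and $r_{m_j}=(j/J)\,r_1$. Sums over $m$ below run over these values. A tilde marks a value computed from the oracle, which may be noisy.

> **Algorithm 1** (ladder inner loop)
>
> **Input:** point $x$, time $t$, integers $J,A,n$.
>
> Set $h=A^{-6}$ and $\kappa_0=\ln\tilde F_1(0)+3A^2$.
>
> For $\kappa=\kappa_0,\kappa_0-1,\dots,\kappa_0-6A^2$, write $\tilde W=1+e^{-\kappa}\sum_m\tilde F_m$ and make $A^2$ independent trials:
>
> 1. Draw $z\sim\gamma$.
> 2. Repeat $n$ times: propose $z'=\sqrt{1-h^2}\,z+h\xi$ with $\xi\sim\gamma$, and move there with probability $\frac12\min\{1,\tilde W(z')/\tilde W(z)\}$. Values at the current point are stored and are not queried again.
> 3. With probability $e^{-\kappa}\tilde F_1(z)/\tilde W(z)$, **return** $y_1(z)$.
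>
> If no trial returns, **return** $0$.

The loop over $\kappa$ removes the need to know $Z_1$. To estimate the score, we average $y-\nabla f_*(y)$ over independent outputs and use (1).

## 4 Analyses and Examples

We make the following assumptions.

- **[A₁]** $p_*=\nu*\varphi_1$ for a probability measure $\nu$ on $\{\|\theta\|\le R\}\subset\mathbb R^d$, with $d,R\ge2$.
- **[A₂]** A query at $y$ returns $(f_*(y),\nabla f_*(y))$ plus fresh noise that is uniform on $[-\delta,\delta]^{d+1}$, where $0\le\delta\le1$.

Assumption [A₁] implies the two standing assumptions of Huang et al. (2024a): all scores are $R^2$-Lipschitz, and the second moment is at most $d+R^2$. In [A₂], $\delta=0$ is the exact oracle, and $\delta>0$ is dithered rounding to precision $\delta$.

An estimator receives $x$, queries adaptively, and outputs $\hat\theta$. It is *$\epsilon$-accurate* if $\mathbb E\|\hat\theta-\bar\theta_t(x)\|^2\le\epsilon^2$ for every target satisfying [A₁], where $x\sim p_t$. By (1), this means an $L^2(p_t)$ score error of at most $e^{-t}\epsilon$. Let $N^*\ge1$ be the least query budget of an $\epsilon$-accurate estimator.

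### 4.1 Query complexity of the score

**Theorem 1.** *Assume [A₁] and [A₂], and let $0<t<\infty$ and $0<\epsilon\le1$. With suitable $J,A,n$, the output law $\hat q(\cdot|x)$ of Algorithm 1 satisfies $\mathbb E_{x\sim p_t}D_{\rm TV}(\hat q(\cdot|x),q_t(\cdot|x))\le\epsilon$. The number of queries is at most*

$$\exp\Big[\Big(\sqrt\Phi+C\sqrt{\ln(dR/\epsilon)}\Big)^2\Big].$$

*The same bound holds for $N^*$.*

**Theorem 2.** *Assume [A₂] with $\delta>0$, and let $0<t\le\infty$. For every estimator with query budget*

$$1\le N\le c\,\delta\,d^{-1}R^{-6}\,e^{\Phi},$$

*some target satisfying [A₁] has $\mathbb E\|\hat\theta-\bar\theta_t(x)\|^2\ge c\sqrt D$.*

Thus, for $\epsilon$ below a universal constant, and uniformly in $d$, $R$ and $t$,

$$\Big|\sqrt{\ln N^*}-\sqrt{\Phi(d,R,t)}\Big|\le C\sqrt{\ln\frac{dR}{\epsilon\delta}}.\tag{4}$$

### 4.2 Dependence on time

In this subsection $\epsilon$ and $\delta$ are small and inverse polynomial in $dR$.

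**Proposition 1.**

1. *Always $\frac1{12}(1-\tau)^2D\le\Phi\le\frac d2\ln\frac{1+\lambda}{a}$. If $\tau\ge\frac12$, then also $\Phi\le4(1-\tau)^2D$.*
2. *For fixed $t$, $\Phi/R^2\to(1-e^{-2t})^2/8$ as $\lambda\to0$.*
3. *For fixed $t<\infty$, $\Phi/d\to t-\frac12\ln(1+2t)$ as $\lambda\to\infty$.*

Hence, in the range $t\le\frac12\ln2$, the score costs $\mathrm{poly}(dR)$ queries if and only if

$$t=O\Big(\sqrt{\ln(dR)/\min(d,R^2)}\Big).$$

By comparison, strong log-concavity of $q_t$ is guaranteed only for $t=O(R^{-2})$.

*Example: widely spread modes.* Let $t$ be fixed and $d\ll R^2\le e^{o(d)}$. Then

$$N^*=\Big(\frac{e^{2t}}{1+2t}\Big)^{(1/2+o(1))d}.$$

The importance sampler of Huang et al. uses the proposal $\rho_t=\mathcal N(e^tx,(e^{2t}-1)I_d)$. Already for $p_*=\gamma$, the mean of $D_{\rm KL}(q_t\|\rho_t)$ over $x\sim p_t$ is $td$. This divergence governs the logarithm of the sample size (Chatterjee and Diaconis, 2018). Exponential dependence on $d$ is thus unavoidable, but $e^{td}$ is too large by the factor $(1+2t)^{d/2}$. At $t=0.1$ the optimal exponent is about $0.0088\,d$, against $0.1\,d$.

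*Example: high dimension.* If $t$ is fixed and $\ln d\ll R^2\ll d$, then $\ln N^*\sim(1-e^{-2t})^2R^2/8$.

The next result shows that averaging over $x$ is essential.

**Proposition 2.** *Let $R'=\sqrt{1-\tau}\,R\ge2$. Estimating $\bar\theta_t(0)$ with mean squared error at most $c$, for all targets satisfying [A₁], needs a budget of at least $c\,\delta\,d^{-1}R^{-7}e^{\Phi(d,R',\infty)}$. Moreover, $\Phi(d,R',\infty)\ge\frac1{24}\min\{d,(1-\tau)R^2\}$.*

For instance, let $R^2=d$ and $t=d^{-1/2}$. Accuracy in $L^2(p_t)$ then has polynomial cost, while accuracy at the origin costs $e^{\Omega(\sqrt d)}$.

**Conclusion.** For Gaussian mixtures, the inner problem of rdMC has the exponent (3), and a ladder of mismatched posteriors attains it. The lower bound stays sharp as long as the oracle supplies $o(\Phi)$ digits. We have not determined whether exact real arithmetic allows a smaller exponent.

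## Appendix A. Proof Sketch

Both bounds come from Lemma 1.

For the upper bound, Lemma 3 follows the paths $\mu_{m,\theta}$. It shows that a function of small energy under the pooled measure is nearly constant under $\pi$. Lemma 4 applies this to the density of the Markov chain.

For the lower bound, we place about $e^I$ random means on the sphere, over a smooth background. They are just few enough that, with non-negligible probability, $x$ identifies the mean that produced it. The score then reveals that mean. By Lemma 6, a query chosen without $x$ notices it with probability at most about $e^{-\Gamma_m-\beta I}$. Knowing $x$ gains a factor of about $e^I$, which leaves $e^{-\Phi}$.

Lemmas 3 and 4 are proved in Appendix C, and Lemmas 5 and 6 in Appendix D.

## Appendix B. Main Proofs

### B.1 Proofs of Lemmas 1 and 2

*Lemma 1.* The terms involving $y$ agree because $\beta+(1-\beta)/u=1/v$ and $\beta=m/v$. The remaining terms give

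$$\Gamma_m(\theta)=\tfrac12\beta(1-m)\|\theta\|^2+\tfrac d2\big[(1-\beta)\ln u-\ln v\big].$$

Now use $\beta(1-m)=(1-\beta)m/u$ and $\lambda\beta(1-m)=1-1/v$. ∎

*Lemma 2.* Consider the channel $y\mapsto by+s\xi$. It maps $\mathcal N(0,uI_d)$ to $\mathcal N(0,aI_d)$. For this input, the posterior of $y$ given the output $x$ is the law of $y_m(z)$ with $z\sim\gamma$.

Let $p$ be any input density and $p^{\rm out}$ its output density. By Bayes' rule, the measure $(p/\varphi_u)(y_m(z))\,\gamma(dz)$ has mass $p^{\rm out}(x)/\varphi_a(x)$. After normalization it is the posterior for the input $p$, written in the coordinate $z$.

Take $p=p_*$. Then $Z_m\varphi_a$ is a probability density in $x$. For $m=1$ the channel is the OU transition, so this density is $p_t$ and the posterior is $q_t(\cdot|x)$. This gives part 1, the formula for $\nu_x$, and the claim about $y_1$.

Next take $p=\varphi_v(\cdot-m\theta)$. Its output is $\mathcal N(\sqrt\tau\theta,I_d)$, so the mass is $e^\iota$. Its posterior is $\mathcal N(ms^2\theta+bvx,\ vs^2I_d)$. Since $u-va=\lambda m^2s^2$, this posterior is $\mu_{m,\theta}$ in the coordinate $z$, with variance $va/u\in[1/(1+\lambda),1]$. Lemma 1 now gives part 2. For $m=1$ we have $\beta=1$ and $\Gamma_1=0$, and integrating part 2 against $\nu$ completes part 3. ∎

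### B.2 Proof of Theorem 1

Take $J$ as in Lemma 3. Let $A=\lceil(dR/\epsilon)^{C_1}\rceil$ for a large universal $C_1$, and let $k=11\ln A$. By Markov's inequality, Lemma 2(1) and Lemma 3, the conditions

$$\|x\|^2\le(d+R^2)/\epsilon,\qquad \sum_mZ_m\le AZ_1,\qquad \zeta(x)\le A^{-10}$$

hold outside a set of $p_t$-probability $\epsilon+(J+2)/A$. We check the hypotheses of Lemma 4 for such $x$.

The function $\psi=\ln(p_*/\varphi_1)$ is $R$-Lipschitz. Up to an additive constant,

$$\ln F_m(z)=\psi(y_m(z))-\tfrac12(1-1/u)\|y_m(z)\|^2.$$

The map $y_m$ is affine, with $\|y_m(0)\|\le(1+\lambda)\|x\|$ and slope at most $\sqrt{1+\lambda}$. The quadratic term is concave, so it lies below its tangent at $z=0$. Hence hypothesis (a) holds for large $C_1$. Hypothesis (b) is the second condition above. Lemma 3 gives (c), where $K\le e^A$ because $\Phi\le R^2/2$ by Proposition 1.

Lemma 4 bounds the expected total variation error by $\epsilon+(J+C)/A\le2\epsilon$. The number of queries is at most $CKA^{27}$, which has the stated form. Replacing $\epsilon$ by $\epsilon/2$ proves the first claim.

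For the score, run the sampler with accuracy $\epsilon^2/(8R^2)$. Average the oracle's value of $y-\nabla f_*(y)$ over $\lceil2(R^2+d)/\epsilon^2\rceil$ independent outputs. Since $\|y-\nabla f_*(y)\|\le R$, the variance given $x$ is at most $\epsilon^2/2$. By (1), the bias given $x$ is at most $2R\,D_{\rm TV}(\hat q,q_t)$, whose mean square is at most $\epsilon^2/2$. ∎

### B.3 Proof of Theorem 2

Let $m$ maximize $\Psi$. We have $\Phi>0$ by Proposition 1, while $\Psi\le0$ on $[0,\tau]\cup\{1\}$. So $m\in(\tau,1)$. Let $\sigma$ be the uniform law on the sphere of radius $R$. On this sphere $\Gamma_m$ takes the constant value $\Gamma=\Phi+(1-\beta)I$.

**A window for the likelihood ratio.** Let $\theta_1\sim\sigma$, $x=\sqrt\tau\theta_1+G$ and $\iota=\iota(\theta_1,x)=I+\Xi$.

Given $\theta_1$, the variable $\Xi$ is a centered quadratic polynomial in $G$. Gaussian hypercontractivity gives $\|\Xi\|_4\le3\|\Xi\|_2$, so $\|\Xi\|_1\ge\|\Xi\|_2/9$ by Hölder's inequality. Also $\frac12\|\Xi\|_1=\mathbb E\,\Xi_-\le\|\Xi\|_2\,\mathbb P(\Xi\le0)^{1/2}$. Hence $\mathbb P(\iota\le I)\ge1/324$, which is also true if $\Xi\equiv0$.

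Since $\operatorname{Var}\Xi\le2D$ and $\mathbb Ee^{-\iota}=1$, the variable $\iota$ lies in $[\max(-C,I-C\sqrt D),\,I]$ with probability at least $c$. As $D\ge1$, there is $\iota_0\in[-C,I]$ such that

$$\Omega=\{\iota_0\le\iota\le\iota_0+1\}\quad\text{satisfies}\quad \mathbb P(\Omega)\ge p_0:=c/\sqrt D.$$

The joint law of $(\theta_1,x)$ has density $e^\iota$ with respect to $\mathbb Q=\sigma\otimes\mathcal N(0,aI_d)$. Therefore, for any nonnegative function $Y$ of $(\theta_1,x)$ and independent randomness,

$$\mathbb E[Y\mathbf 1_\Omega]\le e^{\iota_0+1}\,\mathbb E_{\mathbb Q}Y.\tag{5}$$

**The random target.** Let $\nu_B$ be the sum of $\sigma$ and the restriction of $\mathcal N(0,(u-1)I_d)$ to the ball of radius $R$. Its mass is at most $2$. Put

$$B=\nu_B*\varphi_1,\qquad w=c_1R^{-2},\qquad H=\lceil we^{\iota_0}\rceil,$$

where $c_1$ is a small universal constant. Draw $\theta_1,\dots,\theta_H$ independently from $\sigma$ and set

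$$e^{-f_*}=wB+\frac1H\sum_{i=1}^H\varphi_1(\cdot-\theta_i).$$

This target satisfies [A₁], and the atoms carry at least half of the mixing measure. By symmetry, the error averaged over the target is at least half of its value when $x=\sqrt\tau\theta_1+G$. We work under this law and discard three subsets of $\Omega$, each of probability at most $p_0/4$.

**The score reveals $\theta_1$.** The posterior odds against the first atom are $Ye^{-\iota}$. Here $Y\varphi_a(x)$ is the density at $x$ of a measure that is independent of $x$ and has mass at most $2Hw+H-1\le Cwe^{\iota_0}$.

By Lemma 5, the density of $x$ is at most $3R\varphi_a$. So $\mathbb EY\le CRwe^{\iota_0}$. Since $\|\bar\theta_t(x)-\theta_1\|\le2RYe^{-\iota}$, Markov's inequality gives

$$\mathbb P\big(\Omega,\ \|\bar\theta_t(x)-\theta_1\|>\tfrac12\sqrt D\big)\le CR^2w/\sqrt D\le p_0/4$$

when $c_1$ is small enough.

**The queries miss $\theta_1$.** Consider a second run on the same $x$, with the term $i=1$ deleted from $e^{-f_*}$. Its queries and its output $\hat\theta^-$ depend on $\theta_1$ only through $x$. Under $\mathbb Q$ they are therefore independent of $\theta_1$.

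Put $\varpi(y)=\varphi_1(y-\theta_1)/(HwB(y))$. Deleting the term changes $f_*(y)$ by at most $\varpi(y)$. It changes $\nabla f_*(y)$ by at most $2R\varpi(y)$ in norm. So the total variation distance between the two oracle answers at $y$ is at most

$$\min\{1,\ 2R\sqrt d\,\varpi(y)/\delta\}\le\big(2R\sqrt d\,\varpi(y)/\delta\big)^\beta.$$

Give both runs the same internal randomness, and couple their answers maximally while they agree. We sum over the queries of the second run and apply (5) and Lemma 6. Using $H\ge we^{\iota_0}$ and $\iota_0\le I$, we get

$$\mathbb P(\Omega,\ \text{the runs differ})\le Ne^{\iota_0+1}\Big(\frac{2R\sqrt d}{\delta wH}\Big)^\beta\,9Re^{-\Gamma}\le\frac{CNR^6\sqrt d}{\delta}\,e^{-\Phi}.$$

Since $p_0\ge c/\sqrt d$, the assumed bound on $N$ makes this at most $p_0/4$.

**The output misses $\theta_1$.** A ball of radius $\sqrt D<R$ meets the sphere in a cap that is smaller than a hemisphere and has base radius at most $\sqrt D$. The area of this cap is at most that of the hemisphere with the same base. Its $\sigma$-measure is therefore at most $(\sqrt D/R)^{d-1}=(1+\lambda)^{-(d-1)/2}$. By (5) and Proposition 1(1),

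$$\mathbb P\big(\Omega,\ \|\hat\theta^--\theta_1\|\le\sqrt D\big)\le e^{I+1}(1+\lambda)^{-(d-1)/2}\le eR\,e^{-\Phi}\le p_0/4.$$

The last step uses $1\le c\,d^{-1}R^{-6}e^\Phi$.

On the rest of $\Omega$ we have $\hat\theta=\hat\theta^-$ and $\|\hat\theta-\bar\theta_t(x)\|\ge\frac12\sqrt D$. The averaged error is thus at least $p_0D/32\ge c\sqrt D$, and some realization of the target attains it. ∎

### B.4 Proofs of the Propositions

*Proposition 1.* For $v\ge1$,

$$\tfrac12(1-1/v)^2\le\ln v+1/v-1\le(v-1)^2/v.$$

In particular $\Psi\le\ln\frac{1+\lambda}{a}$ everywhere, and $\Psi\le0$ for $m\le\tau$. Now let $m=1-k\ge\tau$ and $\eta=1-\tau$.

From $\ln(u/a)\ge\lambda(\eta-k)/u$ and $v-1\le\lambda k$ we get

$$\Psi\ge\frac{\lambda k}{v}\big(\eta-(1+\lambda)k\big).$$

At $k=\eta/(2+2\lambda)$ we have $v\le3/2$, so $\Psi\ge\eta^2D/(6d)$.

If $\tau\ge\frac12$, put $j=\lambda k/v$. We use $\ln(u/a)\le\lambda(\eta-k)/a$, $u/a\le2$, $k\ge j/\lambda$ and $1-1/v=jm\ge j/2$. These give

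$$\Psi\le2j\eta-j^2\Big(\frac2\lambda+\frac18\Big)\le\frac{8\eta^2D}{d}.$$

This proves part 1.

Part 2 holds because $\Psi(m)=\lambda(1-m)(m-\tau)+O(\lambda^2)$ uniformly in $m$.

For part 3, put $t'=t(1+1/(\lambda\tau))$. For $m\ge\tau$ we have $0\le\ln(u/a)\le2t$ and $1-\beta=(1-1/v)(1+1/(\lambda m))$. Hence

$$\Psi\le(1-1/v)(1+2t')-\ln v\le2t'-\ln(1+2t').$$

The choice $m=1-2t/\lambda$ attains this bound in the limit. ∎

*Proposition 2.* Put $\alpha=\sqrt{1-\tau}\ge2/R$. Let $e^{-f'}\propto\nu'*\varphi_1$ satisfy [A₁] with radius $R'$. Define $\nu$ by taking the law of $\theta=\theta'/\alpha$ with $\theta'\sim\nu'$, and reweighting it by $e^{\tau\|\theta\|^2/2}$. Then $\nu$ satisfies [A₁], $\alpha\bar\theta_t(0)$ is the mean of $\nu'$, and we may take

$$f_*(y)=f'(y/\alpha)+\tfrac12(1-\alpha^{-2})\|y\|^2.$$

An estimator of $\bar\theta_t(0)$ therefore solves the problem for $f'$ at time $\infty$, with no larger error. It uses an oracle with value noise $\delta$ and gradient noise $\alpha\delta$. The proof of Theorem 2 needs only a lower bound on the noise width in each coordinate, so it applies with $\alpha\delta$ in place of $\delta$. The last claim follows from Proposition 1(1). ∎

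## Appendix C. Important Lemmas

**Lemma 3** (comparison along the ladder). *Let $J=\lceil(dR/\epsilon)^{C_0}\rceil$ for a large universal $C_0$. For $k\ge1$ let $K=2J^2\exp[(\sqrt\Phi+6\sqrt k)^2]$. There is a function $\zeta\ge0$ with $\mathbb E_{p_t}\zeta\le2e^{-k}$ such that the following holds. If $\|x\|^2\le(d+R^2)/\epsilon$, then every smooth $g:\mathbb R^d\to[0,1]$ satisfies*

$$\int(g-\gamma(g))^2\,d\pi\le K\int\|\nabla g\|^2\Big(1+\sum_m\frac{F_m}{Z_1}\Big)d\gamma+\zeta(x).\tag{6}$$

*Proof.* Call $\theta$ *good* for $x$ if $\Xi\ge-3\sqrt{Dk}-k$ in (2). Let $\zeta(x)$ be the $\nu_x$-mass of the other $\theta$. Laurent and Massart (2000) show that $\mathbb P(\|G\|^2-d\ge2\sqrt{dk}+2k)\le e^{-k}$. Together with the Gaussian tail bound for $\langle\theta,G\rangle$, this gives $\mathbb E\zeta\le2e^{-k}$.

Fix a good $\theta$. By Lemma 2(2),

$$\mu_{m,\theta}=e^{\Gamma_m(\theta)-(1-\beta)\iota}\,(e^{-\iota}\ell_{m,\theta})^\beta\,\gamma\le e^{\Gamma_m(\theta)-(1-\beta)\iota}\,(1+e^{-\iota}\ell_{m,\theta})\,\gamma.\tag{7}$$

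By Lemma 1 and (2), the exponent in (7) equals

$$\frac d2\Psi(m)-\frac{1-\beta}{2}\Big(\frac m{1+\lambda m}-\frac\tau{1+\lambda\tau}\Big)(R^2-\|\theta\|^2)-(1-\beta)\Xi.$$

Since $m,\beta\ge\tau$, this is at most $\Phi+(1-\tau)(3\sqrt{Dk}+k)$. By Proposition 1(1), it is therefore at most $(\sqrt\Phi+6\sqrt k)^2$.

Write $\mu_0=\gamma$ and $\mu_j=\mu_{m_j,\theta}$, and let $\varsigma_j^2\ge1/(1+\lambda)$ be their variances. Consecutive means differ by a vector $\Delta$ with $\|\Delta\|\le(R+\lambda\|x\|)/J$. Also $\varsigma_{j+1}^2=(1-\eta_j)\varsigma_j^2$ with $0\le\eta_j\le2\lambda(1+\lambda)/J$. For large $C_0$,

$$1+\chi^2(\mu_{j+1}\|\mu_j)=(1-\eta_j^2)^{-d/2}\exp\frac{\|\Delta\|^2}{(1+\eta_j)\varsigma_j^2}\le2.$$

Hence $(\mu_{j+1}(g)-\mu_j(g))^2\le\operatorname{Var}_{\mu_j}g$. The Gaussian Poincaré inequality bounds this variance by $\mu_j(\|\nabla g\|^2)$. Therefore

$$\int(g-\gamma(g))^2d\mu_J=\operatorname{Var}_{\mu_J}g+(\mu_J(g)-\mu_0(g))^2\le J\sum_{j=0}^J\mu_j(\|\nabla g\|^2).$$

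By (7), the right side is at most $K\int\|\nabla g\|^2(1+e^{-\iota}\sum_m\ell_{m,\theta})\,d\gamma$. For $\theta$ that is not good, the left side is at most $1$. Integrating against $\nu_x=e^\iota\nu/Z_1$ gives (6). ∎

**Lemma 4** (error of the Markov chain). *Let $A\ge\max(d,J,C)$ be an integer. Fix $x$ and suppose that:*

- *(a) every rung satisfies $\|\nabla\ln F_m(z)\|\le A(1+\|z\|)$ and $\ln F_m(z)\le\ln F_m(0)+A\|z\|$;*
- *(b) $\sum_mZ_m\le AZ_1$;*
- *(c) inequality (6) holds with $1\le K\le e^A$ and $\zeta(x)\le A^{-10}$.*

*Then Algorithm 1 with $n=\lceil KA^{22}\rceil$ has total variation error at most $C/A$. It makes at most $CKA^{27}$ queries on any input.*

*Proof.* There are at most $7A^4$ trials, each with $J(n+1)$ queries, which gives the count. Multiplying all rungs by a common constant only shifts $\kappa$, so we ignore the normalization of $f_*$.

*Levels.* By (a), Jensen's inequality and Gaussian concentration,

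$$e^{-2A^2}F_m(0)\le Z_m\le\|F_m\|_{L^2(\gamma)}\le e^{2A^2}F_m(0).\tag{8}$$

Condition on $\kappa_0$, and call a level $\kappa$ *admissible* if $\vartheta:=e^{-\kappa}Z_1\le1$. By (8), the first level is admissible, and the last admissible level has $\vartheta\ge1/e$. Fix an admissible level and put $W=1+e^{-\kappa}\sum_mF_m$. By (b) and (8), $\gamma(W)\le1+A$ and $\|W\|_{L^2(\gamma)}\le e^{5A^2}$.

*The chain.* Let the state be $\omega=(z,U)$, where $\tilde F_m=e^{U_m}F_m(z)$ and $U$ is the stored oracle noise. Let $\tilde\gamma$ and $\tilde\pi$ be the products of $\gamma$ and $\pi$ with the uniform law of $U$. Note that $W/e\le\tilde W\le eW$.

The proposal kernel $Q$ draws fresh noise and is reversible for $\tilde\gamma$. The lazy Metropolis kernel $M$ is therefore self-adjoint on $L^2(\tilde W\tilde\gamma)$, with spectrum in $[0,1]$. Put $g_0=1/\tilde W$, which has norm at most $1$ in this space. After $n$ steps the state has law $g\tilde W\tilde\gamma$, where $g=M^ng_0$ takes values in $[0,1]$. The spectral theorem gives

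$$\mathcal E:=\tfrac14\iint(g(\omega)-g(\omega'))^2\min\{\tilde W(\omega),\tilde W(\omega')\}\,\tilde\gamma(d\omega)Q(\omega,d\omega')=\langle g,g-Mg\rangle\le\frac1n,$$

$$\bar g:=\tilde\gamma(g)=\langle g_0,M^ng_0\rangle\ge\frac{\langle g_0,1\rangle^2}{\langle1,1\rangle}\ge\frac1{e(1+A)}.$$

*From jumps to gradients.* Put $V(\omega)=\int(g(\omega')-g(\omega))^2Q(\omega,d\omega')$.

Suppose that $\|z\|,\|\xi\|\le A^2$. Then $\|z'-z\|\le2hA^2$, and (a) gives $\|\nabla\ln W\|\le3A^3$ on the segment from $z$ to $z'$. So $W(z')\ge W(z)/e$. The opposite event has probability at most $2e^{-A^4/8}$ when $z,\xi\sim\gamma$. Applying Cauchy–Schwarz on that event, we obtain

$$\tilde\gamma(WV)\le4e^2\mathcal E+e^{5A^2}\big(2e^{-A^4/8}\big)^{1/2}\le4e^2/n+e^{-A^3}.$$

The function $\hat g=Qg$ depends only on $z$. It is smooth, takes values in $[0,1]$, and has $\gamma(\hat g)=\bar g$. Jensen's inequality gives $(g-\hat g)^2\le V$. Differentiating the Gaussian kernel gives

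$$\nabla\hat g(z)=\frac{\sqrt{1-h^2}}{h}\,\mathbb E\big[(g(\omega')-g(\omega))\,\xi\big],$$

so $\|\nabla\hat g\|^2\le h^{-2}V$.

Now apply (6) to $\hat g$. Since $\vartheta\pi\le W\gamma$ and $\vartheta(1+\sum_mF_m/Z_1)\le W$,

$$\vartheta\int(g-\bar g)^2d\tilde\pi\le2(1+Kh^{-2})\,\tilde\gamma(WV)+2\zeta(x)\le CA^{-10}.\tag{9}$$

*The output.* The state returned by one trial has the sub-probability law $\vartheta e^{U_1}g\,\tilde\pi$. By (9) and Cauchy–Schwarz, this is within $CA^{-5}$ in $L^1$ of $\vartheta e^{U_1}\bar g\,\tilde\pi$. The $z$-marginal of the latter measure is a multiple of $\pi$.

We weight each admissible trial by the probability of reaching it and sum. The part of the output law that comes from these trials is then within $C/A$ of a multiple of $\pi$.

At the last admissible level, each trial returns with probability at least $\bar g/e-CA^{-5}\ge c/A$. So the rest of the output law has mass at most $e^{-cA}$. Mapping by $y_1$ completes the proof. ∎

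## Appendix D. Auxiliary Lemmas

By Stirling's formula, every chi density is bounded by $1$, and the $\chi_d$ density at $\sqrt d$ is at least $1/3$. A noncentral chi law is a Poisson mixture of chi laws. Hence the norm of any $\mathcal N(\mu,\varsigma^2I_d)$ vector has density at most $1/\varsigma$.

Let $\Theta\sim\mathcal N(0,\lambda'I_d)$ and $Y=m'\Theta+\sqrt{v'}\xi$. Given $Y=y$, the vector $\Theta$ is isotropic Gaussian with variance $\lambda'/(1+\lambda'm'^2/v')$. Bayes' rule for $\|\Theta\|$ gives

$$\frac{\mathbb E_{\theta\sim\sigma}\,\varphi_{v'}(y-m'\theta)}{\varphi_{v'+\lambda'm'^2}(y)}=\frac{\text{density of }\|\Theta\|\text{ at }R\text{ given }Y=y}{\text{density of }\|\Theta\|\text{ at }R}.\tag{10}$$

**Lemma 5.** *If $m'^2\le v'$, then $\mathbb E_{\theta\sim\sigma}\,\varphi_{v'}(y-m'\theta)\le3R\,\varphi_{v'+\lambda m'^2}(y)$ for every $y$.*

*Proof.* Take $\lambda'=\lambda$ in (10). On the right, the numerator is at most $\sqrt{(1+\lambda)/\lambda}$ and the denominator is at least $1/(3\sqrt\lambda)$. Finally, $1+\lambda\le R^2$. ∎

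**Lemma 6.** *With $\beta$, $\Gamma$ and $B$ as in Section B.3, every $y$ satisfies*

$$\mathbb E_{\theta\sim\sigma}\Big(\frac{\varphi_1(y-\theta)}{B(y)}\Big)^\beta\le9R\,e^{-\Gamma}.$$

*Proof.* Lemmas 1 and 5 give

$$\mathbb E_{\theta\sim\sigma}\big(\varphi_1(y-\theta)/\varphi_u(y)\big)^\beta\le3R\,e^{-\Gamma}.\tag{11}$$

Take $\lambda'=u-1$ and $m'=v'=1$ above. Put $\bar p=\sigma*\varphi_1$ and $P(\|y\|)=\mathbb P(\|\Theta\|\le R\mid Y=y)$. Then

$$B(y)=\bar p(y)+P(\|y\|)\,\varphi_u(y).$$

The conditional variance $(u-1)/u$ is at most $\lambda$, and the median of $\chi^2_d$ is less than $d$. So $P(0)\ge\frac12$. The function $P$ is continuous and tends to $0$. Let $r_*$ be the smallest radius with $P(r_*)=\frac12$.

For $\|y\|\le r_*$ we have $B(y)\ge\varphi_u(y)/2$, and (11) proves the claim.

For $\|y\|=r_*$, the ball of radius $R$ has conditional probability $\frac12$. By the Gaussian isoperimetric inequality, the conditional density of $\|\Theta\|$ at $R$ is at least $\sqrt{u/(2\pi(u-1))}$. The unconditional density is at most $1/\sqrt{u-1}$. So (10) gives $\bar p(y)\ge\varphi_u(y)/3$, and (11) gives

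$$\mathbb E_{\theta\sim\sigma}\big(\varphi_1(y-\theta)/\bar p(y)\big)^\beta\le9R\,e^{-\Gamma}.\tag{12}$$

For $\|y\|=r$, the left side of (12) equals $\exp(\Lambda(\beta r)-\beta\Lambda(r))$, where $\Lambda(r)=\ln\mathbb E_\sigma e^{r\langle\theta,e_1\rangle}$. This is nonincreasing in $r\ge0$ because $\Lambda$ is convex. Hence (12) holds for all $\|y\|\ge r_*$, and $B\ge\bar p$ completes the proof. ∎
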